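# THE OPTIMAL GAIN FROM EXTRAPOLATION IN NONCONVEX COMPOSITE OPTIMIZATION WITH AN UNKNOWN METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite problems whose smooth part has an $L$-Lipschitz gradient and whose nonconvexity is bounded by an unknown matrix $B$, with $\sigma I\preceq B\preceq\mu I$. A restarted proximal gradient method with extrapolation, which never estimates $B$, reaches a proximal gap $\delta$ in the metric of $B$ within $\tilde O(L^{1/2}\mu^{1/4}\sigma^{-3/4}\Delta/\delta)$ oracle calls. Here $\Delta$ is the initial objective gap. We prove matching lower bounds for deterministic and randomized methods. In particular, suppose that a nonconvex function is smooth in an unknown metric of condition number $\kappa$. The proximal gradient method then loses a factor $\kappa$, while extrapolation loses only $\kappa^{3/4}$ up to logarithms. No deterministic first-order method improves this exponent on constrained problems. The same acceleration holds for linear convergence under a Polyak–Łojasiewicz inequality.

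*2020 Mathematics Subject Classification.* Primary: 90C26, 90C60; Secondary: 65Y20.

*Key words and phrases.* Nonconvex composite optimization, extrapolation, nonconvexity modulus, preconditioning, oracle complexity.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\ F(x):=f(x)+p(x).\tag{1}$$

The set $\mathcal X\subset\mathbb R^n$ is closed and convex, and $p:\mathcal X\to\mathbb R$ is closed and convex with a computable proximal map. The function $f$ may be nonconvex and has an $L$-Lipschitz gradient.

When $f$ is convex, extrapolation accelerates the proximal gradient (PG) method [1]. Unified methods aim to keep this benefit without being told whether $f$ is convex [8]. They usually work with the nonconvexity modulus, a number $\mu$ for which $f+\frac\mu2\|\cdot\|^2$ is convex. Wen, Chen and Pong [16] limit the extrapolation according to $\mu$, and the method UPG-E of Zhang and Zhang [19] estimates $\mu$ by a line search. UPG-E is much faster than PG in the nonconvex experiments of [19], although its nonconvex guarantees do not show such a gain.

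Known lower bounds explain the difficulty. Finding a subgradient of norm $\epsilon$ takes order $\sqrt{L\mu}\,\Delta/\epsilon^2$ gradients [11, 21], so PG is already optimal when $\mu$ is comparable to $L$ [3]. Gradient descent is also optimal under the Polyak–Łojasiewicz (PL) inequality [18]. Acceleration has therefore been proved under additional assumptions. One is a Lipschitz Hessian [2, 14, 20], whose benefit disappears under constraints [22]. Others are quasar-convexity or an aiming condition [10, 9], and twice differentiability near a minimizer [7].

These lower bounds measure the problem in the norm that the algorithm uses. They do not separate nonconvexity from poor scaling. A scalar modulus also ignores the directions in which $f$ is convex. For example, the quadratic programs tested in [19] have 19 negative eigenvalues in dimensions up to 3000.

We therefore replace the scalar modulus by an *unknown matrix* $B$, with $\sigma I\preceq B\preceq\mu I$, and measure stationarity in the metric of $B$. We ask how much of this hidden structure a unified method can exploit. The answer is governed by

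$$\mathcal K:=L^{1/2}\mu^{1/4}\sigma^{-3/4}.$$

The table lists the factor multiplying $\Delta/\delta$ in the oracle complexity, up to logarithms.

| | General case | $\mu=L$, $\kappa=L/\sigma$ |
|---|---|---|
| PG | $L/\sigma$ | $\kappa$ |
| Optimal method for a scalar modulus [11] | $\sqrt{L\mu}/\sigma$ | $\kappa$ |
| **This paper, upper and lower bound** | $\mathcal K$ | $\kappa^{3/4}$ |
| Proximal point method that is given $B$ | $\sqrt{L/\sigma}$ | $\kappa^{1/2}$ |

The second row follows from (5) below. The last row comes from solving each strongly convex subproblem in (3) by an accelerated method. Thus we improve on the scalar theory by the factor $(\mu/\sigma)^{1/4}$, and the unavoidable price of not knowing $B$ is another factor $(\mu/\sigma)^{1/4}$.

The case $\mu=L$ assumes nothing beyond smoothness. There, extrapolation competes with every preconditioned gradient method at an overhead of $\kappa^{3/4}$.

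Several ingredients are borrowed:

- Restarted momentum with coefficient one appears in [15], and bisection for an extrapolation point in [10].
- Arguments in which a run either moves far or has a small average gradient appear in [5, 14].
- The closest upper bound is that of Cutkosky, Mehta and Orabona [5]. For smooth unconstrained problems, they find an average of gradients within distance $r$ that has norm $\epsilon$ in $O(r^{-1/2}\epsilon^{-3/2})$ steps. Lemma 3.2 rests on a deterministic, composite form of this tradeoff.
- Our lower bounds use zero chains with long convex links [3, 4, 21] and random rotations [17].

The new device in the lower bounds is a hidden copy of the nonconvex variables. It contains a long descent direction that no observed gradient reveals.

Section 2 describes the method. Sections 3 and 4 establish its global and linear rates. Section 5 proves the lower bounds, and Section 6 concludes.

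## 2. Algorithm description

We write $\|x\|_B^2=x^{\mathsf T}Bx$ and include the indicator of $\mathcal X$ in $p$ when taking subdifferentials. An oracle call evaluates $f$, $\nabla f$, $p$ and one Euclidean proximal map.

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz on $\mathcal X$. There is a symmetric matrix $B$ with $\sigma I\preceq B\preceq\mu I$, where $0<\sigma\le\mu\le L$, such that

$$f(u)-f(y)-\langle\nabla f(y),u-y\rangle\ge-\tfrac12\|u-y\|_B^2\qquad(u,y\in\mathcal X).\tag{2}$$

We say that a function has *modulus* $B$ if adding $\frac12\|\cdot\|_B^2$ makes it convex. As is usual for weakly convex problems [6], we measure stationarity through the Moreau envelope:

$$G_B(x):=F(x)-\min_{u\in\mathcal X}\{F(u)+\|u-x\|_B^2\}.\tag{3}$$

The minimand is $1$-strongly convex for $\|\cdot\|_B$. Its minimizer $\hat x$ therefore satisfies

$$\|\hat x-x\|_B^2\le2G_B(x),\qquad 2B(x-\hat x)\in\partial F(\hat x).\tag{4}$$

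In the other direction, (2) gives

$$G_B(x)\le\tfrac12\|g\|_{B^{-1}}^2\le\|g\|^2/(2\sigma)\qquad(g\in\partial F(x)).\tag{5}$$

For a point $x\in\mathcal X$ and a momentum $v$, define

$$P(z)=p(z)+2L\|z-x-v\|^2,\qquad Z(y)=\arg\min_{z\in\mathcal X}\{\langle\nabla f(y),z\rangle+P(z)\}.$$

We write $Z_t$ for this map when $(x,v)=(x_t,v_t)$.

> **Alg. 1. Restarted proximal gradient method with full momentum**
>
> Given $x\in\mathcal X$, repeat the following *run*.
>
> 1. Choose a length $T\ge1$. Set $x_0=x$ and $v_0=0$.
> 2. For $t=0,\dots,T-1$, find $y_t,x_{t+1}\in\mathcal X$ such that, with $z_t=Z_t(y_t)$ and $v_{t+1}=z_t-x_t$,
> $$F(x_{t+1})+2L\big(1-\tfrac1{2T}\big)\|v_{t+1}\|^2\le F(x_t)+2L\|v_t\|^2,\tag{6}$$
> $$\max\{\|y_t-x_t\|,\|x_{t+1}-x_t\|\}\le2\max\{\|v_t\|,\|v_{t+1}\|\}.\tag{7}$$
> 3. Replace $x$ by a point of least objective value among all the $x_t$ and $z_t$.

Three comments are in order.

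First, the natural trial in step 2 is the extrapolated PG step $y_t=x_t+v_t$, $x_{t+1}=z_t$. It is accepted whenever $y_t\in\mathcal X$ and $f(x_t)\ge f(y_t)+\langle\nabla f(y_t),x_t-y_t\rangle$. This is the test of [19] with modulus zero. When nonconvexity is detected, UPG-E reduces the momentum. Here we keep the momentum and move the point where the gradient is evaluated.

Second, put $T_*=(L^2/\mu\sigma)^{1/4}$ and call a run *tuned* if $T_*\le T\le2T_*$. We consider two rules for step 1.

- **(R1)** Always take $T=\lceil T_*\rceil$.
- **(R2)** Take $T=2^i$, where $i\ge0$ minimizes $(i+2)^42^i(n_i+1)$ and $n_i$ counts the completed runs of length $2^i$.

Under (R2), the method needs only $L$.

Third, step 2 can always be completed by the following search.

> **Alg. 2. Search for the gradient point**
>
> Given $x,v,T$, let $m=\lceil\log_2(2T)\rceil$. For $\xi\in[0,1]$, define
> $$z_\xi^0=x,\qquad z_\xi^{i+1}=Z(x+\xi(z_\xi^i-x)),$$
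> $$\mathcal M(\xi,z)=f(x+\xi(z-x))-f(x)+\xi P(z),\qquad M(\xi)=\mathcal M(\xi,z_\xi^m).$$
>
> 1. Start from $[a,b]=[0,1]$. Bisect $m$ times, each time keeping a half on which $M$ has the larger increment.
> 2. Return $y=x+a(z_a^m-x)$ and $x^+=z_1^m$.

**Lemma 2.2.** *The output of Alg. 2 satisfies (6) and (7). It is computed with $O(\log^2(2T))$ oracle calls, and $f$ is evaluated only on $\mathcal X$.*

*Proof.* The cost and feasibility are immediate. Since $P$ is $4L$-strongly convex, $Z$ is $\frac14$-Lipschitz. With $r=\|Z(x)-x\|$, we obtain

$$\|z_\xi^{i+1}-z_\xi^i\|\le4^{-i}r\quad(i\ge0),\qquad \tfrac23r\le\|z_\xi^i-x\|\le\tfrac43r\quad(i\ge1).$$

Let $z=Z(y)=z_a^{m+1}$ and $v^+=z-x$. Then $r\le\frac32\|v^+\|$, and (7) follows.

Put $h=b-a=2^{-m}$. The function $\mathcal M(b,\cdot)/b$ is $3L$-strongly convex. By the optimality condition defining $z_b^m$, it has a subgradient there of norm at most $L4^{1-m}r$. Hence

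$$M(b)-\min\mathcal M(b,\cdot)\le\tfrac83Lh^4r^2\le6Lh^4\|v^+\|^2.$$

Let $z'=(az_a^m+hz)/b$, so that $x+b(z'-x)=y+hv^+$. Convexity of $P$ and smoothness of $f$ give

$$\mathcal M(b,z')\le M(a)+h\big[\langle\nabla f(y),v^+\rangle+P(z)\big]+\tfrac L2h^2\|v^+\|^2.$$

Since $M(0)=0$, bisection ensures that $M(b)-M(a)\ge hM(1)$. Combining these inequalities and using $h\le\frac12$, we find

$$F(x^+)-f(x)\le M(1)\le\langle\nabla f(y),v^+\rangle+P(z)+2Lh\|v^+\|^2.$$

Strong convexity of the problem defining $z$ also gives

$$\langle\nabla f(y),v^+\rangle+P(z)\le p(x)+2L\|v\|^2-2L\|v^+\|^2.$$

Since $h\le1/(2T)$, this proves (6). □

## 3. Global convergence

**Assumption 3.1.** The value $\overline F=\inf_{\mathcal X}F$ is finite, and the initial point $x^{\rm in}$ satisfies $F(x^{\rm in})-\overline F\le\Delta$.

The decrease achieved by one run controls $G_B$ for all admissible matrices at once.

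**Lemma 3.2.** *Suppose Assumption 2.1 holds. If a run of length $T$ starts at $x_0$ and decreases $F$ by $d$, then*

$$G_B(x_0)\le\Big(59+\frac{8\mu T^2}{L}+\frac{32L}{\sigma T^2}\Big)d.\tag{8}$$

*In particular, a tuned run satisfies $G_B(x_0)\le123\sqrt{\mu/\sigma}\,d$.*

*Proof.* Let $V=\max_t\|v_t\|$. Summing (6) up to an index attaining this maximum gives $2LV^2\le d+LV^2$. Thus $LV^2\le d$. By (7),

$$\|y_t-x_0\|,\ \|z_t-x_0\|\le2TV,\qquad\|z_t-y_t\|\le3V,\qquad\|z_t-z_{t-1}\|\le4V.$$

The optimality condition for $z_t$ is $4L(v_t-v_{t+1})\in\nabla f(y_t)+\partial p(z_t)$. Together with (2), it gives, for every $u\in\mathcal X$,

$$F(u)+\tfrac12\|u-y_t\|_B^2\ge F(z_t)-\tfrac L2\|z_t-y_t\|^2+4L\langle v_t-v_{t+1},u-z_t\rangle.\tag{9}$$

We have $F(z_t)\ge F(x_0)-d$ and

$$\tfrac12\|u-y_t\|_B^2\le\|u-x_0\|_B^2+4\mu T^2V^2.$$

Since $v_0=0$, summation by parts yields

$$\begin{aligned}\sum_{t=0}^{T-1}\langle v_t-v_{t+1},u-z_t\rangle&=\sum_{t=1}^{T-1}\langle v_t,z_{t-1}-z_t\rangle-\langle v_T,u-z_{T-1}\rangle\\&\ge-6TV^2-V\|u-x_0\|.\end{aligned}$$

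Average (9) over $t$ and take $u=\hat x_0$. The result is

$$G_B(x_0)\le\frac{59}2d+\frac{4\mu T^2}Ld+\frac{4\sqrt{Ld}}T\|\hat x_0-x_0\|.$$

By (4), $\|\hat x_0-x_0\|^2\le2G_B(x_0)/\sigma$. The last term is therefore at most $\frac12G_B(x_0)+16Ld/(\sigma T^2)$, which proves (8). For a tuned run, each of the last two terms in the parentheses of (8) is at most $32\sqrt{\mu/\sigma}$. □

**Theorem 3.3.** *Suppose Assumptions 2.1 and 3.1 hold. Let $0<\delta\le\Delta$ and $k=\lceil123\sqrt{\mu/\sigma}\,\Delta/\delta\rceil$. Among the first $k$ tuned runs, one with the smallest decrease starts at a point $x$ with $G_B(x)\le\delta$. Alg. 1 completes these runs within*

$$O\Big(\mathcal K\,\frac\Delta\delta\,\log^q(2T_*)\Big)$$

*oracle calls, where $q=2$ under (R1) and $q=4$ under (R2).*

*Proof.* No run increases $F$, so the smallest of these decreases is at most $\Delta/k$. Lemma 3.2 gives the first claim.

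Under (R1), Lemma 2.2 bounds the cost by $O(kT_*\log^2(2T_*))$.

Under (R2), runs of length $2^j$ with $j=\lceil\log_2T_*\rceil$ are tuned. When the $k$th of them ends, the selection rule ensures that $(i+2)^42^in_i\le(j+2)^42^jk$ for every $i$. The total cost is then

$$O\Big(\sum_i(i+2)^22^in_i\Big)=O\big((j+2)^42^jk\big).$$

Both bounds follow, because $T_*\sqrt{\mu/\sigma}=\mathcal K$. □

Under (R2), the method keeps one candidate for each run length. Knowledge of $T_*$ is needed only to select among them.

An important special case is that $f$ is *smooth in the metric $B$*, meaning that

$$|f(u)-f(y)-\langle\nabla f(y),u-y\rangle|\le\tfrac12\|u-y\|_B^2.\tag{10}$$

**Corollary 3.4.** *Let $\mathcal X=\mathbb R^n$ and $p=0$. Suppose Assumption 3.1 holds and (10) holds for some $B\succ0$ of condition number $\kappa$. For $0<\epsilon^2\le\Delta$, Alg. 1 with $L=\mu=\lambda_{\max}(B)$, $\sigma=\lambda_{\min}(B)$ and rule (R1) finds a point with $\|\nabla f(x)\|_{B^{-1}}\le\epsilon$ in*

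$$O\big(\kappa^{3/4}\log^2(2\kappa)\,\Delta/\epsilon^2\big)$$

*oracle calls.*

*Proof.* Assumption 2.1 holds with $\mathcal K=\kappa^{3/4}$. Taking $u=x-\frac13B^{-1}\nabla f(x)$ in (3) shows that $G_B(x)\ge\frac16\|\nabla f(x)\|_{B^{-1}}^2$. Apply Theorem 3.3 with $\delta=\epsilon^2/6$. □

For the same task, gradient descent preconditioned by $B$ takes $O(\Delta/\epsilon^2)$ steps. Ordinary gradient descent takes $O(\kappa\Delta/\epsilon^2)$ steps.

## 4. Linear convergence

The error bound and separation conditions used in [19] imply a local PL inequality [13]. We use a global version, stated in the metric of $B$.

**Assumption 4.1.** There is $\theta\in(0,1]$ such that

$$\|g\|_{B^{-1}}^2\ge\theta\,(F(x)-\overline F)$$

whenever $F(x)\le F(x^{\rm in})$ and $g\in\partial F(x)$.

**Theorem 4.2.** *Suppose Assumptions 2.1, 3.1 and 4.1 hold, and let $0<\epsilon\le\Delta/2$. Alg. 1 reaches $F(x)-\overline F\le\epsilon$ within*

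$$O\Big(\frac{\mathcal K}{\theta}\log^q(2T_*)\log\frac\Delta\epsilon\Big)$$

*oracle calls, with $q$ as in Theorem 3.3. Under (R1), the restart points converge R-linearly to a minimizer.*

*Proof.* At a restart point $x$, (4) and Assumption 4.1 give $F(\hat x)-\overline F\le8G_B(x)/\theta$. Consequently,

$$F(x)-\overline F=G_B(x)+\|\hat x-x\|_B^2+F(\hat x)-\overline F\le11G_B(x)/\theta.$$

By Lemma 3.2, each tuned run multiplies the objective gap by at most $1-\theta\sqrt{\sigma/\mu}/1353$. Other runs do not increase it. The cost is counted as in Theorem 3.3.

A run with decrease $d$ moves the restart point by at most $2T\sqrt{d/L}$. Under (R1), these distances are bounded by a geometric sequence. The limit is a minimizer by lower semicontinuity. □

For example, let $f(x)=\varphi(Ex)$ on $\mathbb R^n$, where $E$ has full row rank. Suppose that $\varphi$ is possibly nonconvex, has a $1$-Lipschitz gradient and satisfies $\|\nabla\varphi\|^2\ge\theta(\varphi-\inf\varphi)$. Take $B=E^{\mathsf T}E+s^2\Pi$, where $s$ is the least singular value of $E$ and $\Pi$ is the projector onto $\ker E$. Up to logarithms, Theorem 4.2 replaces the factor $\operatorname{cond}(E)^2$ of gradient descent by $\operatorname{cond}(E)^{3/2}$, without access to $E$.

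## 5. Lower complexity bounds

In this section $p=0$ and $x^{\rm in}=0$. A *method* knows the dimension, the set $\mathcal X$ and all scalar parameters. It queries $(f,\nabla f)$, performs arbitrary computations and outputs a point of $\mathcal X$. The instances below have sufficiently large dimension and satisfy Assumption 2.1. Those in (i)–(iii) also satisfy Assumption 3.1.

**Theorem 5.1.** *There are absolute constants $c,C,\theta_0>0$ for which the following statements hold for all $L\ge\mu\ge\sigma>0$.*

*(i) Let $\Delta\ge C\delta$. For every deterministic method making at most $c\mathcal K\Delta/\delta$ queries, there is an instance with $\mathcal X=\mathbb R^n$ on which its output has $G_B(x)>\delta$.*

*(ii) Let $\Delta\ge C\sqrt{\mu/\sigma}\,\delta$. For every randomized method making at most $c\mathcal K\Delta/\delta$ queries, all in $\mathcal X$, there is an instance on a Euclidean ball on which its output has $G_B(x)>\delta$ with probability at least $9/10$.*

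*(iii) Let $\mu=L$, $\kappa=L/\sigma$ and $\Delta\ge C\sqrt\kappa\,\delta$. For every deterministic method making at most $c\kappa^{3/4}\Delta/\delta$ queries, there is an instance on a Euclidean ball, satisfying (10), on which its output has $G_B(x)>\delta$.*

*(iv) For every deterministic method making at most $c\mathcal K$ queries, there is an instance with $\mathcal X=\mathbb R^n$, bounded below and satisfying Assumption 4.1 with $\theta=\theta_0$, on which it fails to halve the objective gap.*

### 5.1. The hard function

The letters $c,C$ denote positive absolute constants that may change from line to line. Fix an integer $J\ge10$, and set

$$\eta=\eta_0\sqrt{\sigma/\mu},\qquad K=\big\lceil\sqrt{L/(\mu\eta)}\big\rceil.$$

Here $\eta_0\le\frac14$ is a small absolute constant. The two further restrictions placed on it below involve only constants independent of $\eta_0$.

**A nonconvex chain.** Fix smooth nondecreasing functions $\rho$ and $\beta$ with these properties:

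- $\rho=0$ on $(-\infty,\frac12]$, and $\rho=1$ on $[1,\infty)$.
- $100\le\beta\le135$ and $\beta'\le5$, with $\beta'=5$ on $[-2,3]$ and $\beta'=0$ outside $[-3,4]$.

For $\tau=(a_1,b_1,\dots,a_J,b_J)$, with the convention $b_0=1$, define

$$\Psi(\tau)=-\sum_{j=1}^J\rho(b_{j-1})\beta(a_j),\qquad \tau^{\mathsf T}A\tau=\sum_{j=1}^J\big[a_j^2+(a_j-b_j)^2\big],$$

and $\Phi(\tau)=\frac12\tau^{\mathsf T}A\tau+\Psi(\tau)$. We have $\frac13I\preceq A\preceq3I$. There is an absolute constant $\omega$ with $\|\nabla\Psi\|_\infty\le\omega/2$. It follows that

$$-135J\le\Phi(\tau)\le\tfrac32\|A\tau\|^2\le3\|\nabla\Phi(\tau)\|^2+CJ.\tag{11}$$

**Lemma 5.2.** *If $\|\nabla\Phi(\tau)\|\le1$, then $b_j\ge2$ for all $j\ge1$, and $\Phi(\tau)\le-75J$.*

*Proof.* Suppose $b_{j-1}\ge1$. Since $\rho'\beta\ge0$,

$$-2\le\partial_{a_j}\Phi+\partial_{b_j}\Phi\le a_j-\beta'(a_j),\qquad-1\le\partial_{b_j}\Phi\le b_j-a_j.$$

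The first inequality forces $a_j\ge3$, and the second then gives $b_j\ge2$. By induction, this holds for every $j$.

Thus $\rho'(b_j)=0$, and the gradient bound gives $|a_j-b_j|\le1$ and $a_j\le7$. Each index $j$ contributes at most $25-100$ to $\Phi$. □

**Convex links.** Insert coordinates $c_{j,1},\dots,c_{j,K-1}$ between $a_j$ and $b_j$. Call the resulting ordered vector $s\in\mathbb R^{J(K+1)}$. With $c_{j,0}=a_j/\sqrt K$ and $c_{j,K}=b_j/\sqrt K$, put

$$\phi(s)=\frac\eta2\sum_{j=1}^J\Big[a_j^2+K^2\sum_{i=1}^K(c_{j,i}-c_{j,i-1})^2\Big]+\eta\Psi(\tau).$$

This is a zero chain: if $s$ is supported on its first $k$ coordinates, then $\nabla\phi(s)$ is supported on the first $k+1$.

Let $r$ be a vector of padding coordinates, of any dimension. Let $e$ consist of $r$ and the deviations

$$c_{j,i}-(1-i/K)c_{j,0}-(i/K)c_{j,K}\qquad(1\le i<K).$$

Expanding the squares gives

$$\phi(s)+\tfrac\eta2\|r\|^2=\tfrac12e^{\mathsf T}Qe+\eta\Phi(\tau).\tag{12}$$

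The matrix $Q$ has the block $\eta I$ and $J$ blocks equal to $\eta K^2$ times the Dirichlet Laplacian of a path. The eigenvalues of this Laplacian are $4\sin^2(i\pi/2K)$ for $1\le i<K$. Hence

$$\eta I\preceq Q\preceq4\eta K^2I\preceq16(L/\mu)I.$$

**The hidden copy.** Add variables $w\in\mathbb R^{2J}$, and write $x=(s,w,r)$ and $z=\tau-w$. The linear map $x\mapsto(z,w,e)$ and its inverse have norm at most $C$. Define $\chi(\nu)_i=\omega\sin(\nu_i/\omega)$ and

$$h(z,\nu)=\langle Az,\nu\rangle+\langle\nabla\Psi(z),\chi(\nu)\rangle+\tfrac12\|\nu\|^2.$$

By the choice of $\omega$,

$$h(z,0)=0,\qquad\nabla_\nu h(z,0)=\nabla\Phi(z),\qquad\tfrac12I\preceq\nabla_\nu^2h\preceq\tfrac32I.\tag{13}$$

The hard function and its metric are

$$f_0(x)=\tfrac12e^{\mathsf T}Qe+\eta\Phi(z)+h(z,\eta w),\qquad\|x\|_{B_0}^2=\|z\|^2+\eta^2\|w\|^2+e^{\mathsf T}Q_1e,$$

where $Q_1$ is obtained from $Q$ by lowering every eigenvalue above $1$ to $1$.

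**Lemma 5.3.** *There are absolute constants $C_0,C_1\ge1$ such that, with $B_1=C_0B_0$, the following hold.*

*(a) $c\eta^2I\preceq B_0\preceq B_1\preceq C_1I$ and $-B_1\preceq\nabla^2f_0\preceq(L/\mu)B_1$.*

*(b) If $w=0$, then $f_0(x)=\phi(s)+\frac\eta2\|r\|^2$ and $\nabla_wf_0(x)=0$.*

*(c) If $w=0$, $b_J<2$ and $0<\lambda\le1$, there is a point $u$ with*

$$-\lambda\le f_0(u)-f_0(x)\le-\lambda+\tfrac34\lambda^2,\qquad\|u-x\|_{B_0}\le\lambda,$$

$$\|u-x\|\le C/\eta,\qquad\|\nabla f_0(u)-\nabla f_0(x)\|\le C\lambda.$$

*(d) For all $x$, we have $f_0(x)\ge-C\eta(J+\|x\|^2)$ and*

$$\|\nabla f_0(x)\|_{B_0^{-1}}^2\ge f_0(x)-\eta\Phi(z)+\tfrac13\|\nabla\Phi(z)\|^2.$$

*Proof.* (a) The first claim follows from $\eta I\preceq Q_1\preceq I$ and the bounded change of variables. In the coordinates $(z,\nu,e)$, with $\nu=\eta w$, the metric is $\operatorname{diag}(I,I,Q_1)$. The Hessian of $\eta\Phi+h$ has bounded entries and a bounded number of nonzero entries in each row, so its norm is at most $C$. Finally, $0\preceq Q\preceq16(L/\mu)Q_1$.

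(b) The value is given by (12). With $s$ and $r$ held fixed,

$$\nabla_wf_0=-\eta\nabla\Phi(z)-\nabla_zh+\eta\nabla_\nu h.$$

This vanishes at $w=0$ by (13).

(c) Lemma 5.2 gives $\|\nabla\Phi(z)\|>1$. Keep $z$ and $e$ fixed, and change $\nu$ from $0$ to $-\lambda\nabla\Phi(z)/\|\nabla\Phi(z)\|^2$, whose norm is at most $\lambda$. The claims follow from (13), part (a) and the bound on $\nabla^2h$.

(d) The first inequality follows from (11), from $h\ge\langle\nabla\Phi(z),\eta w\rangle$, and from $\|\nabla\Phi(z)\|\le C(\|x\|+\sqrt J)$. For the second, the squared dual norm is at least $e^{\mathsf T}Qe+\|\nabla_\nu h\|^2$. By (13),

$$\|\nabla_\nu h\|^2\ge h-\min_\nu h\ge h+\tfrac13\|\nabla\Phi(z)\|^2.\qquad\square$$

Parts (b) and (c) are the heart of the construction. A method that stays in the subspace $w=0$ never sees the variables $w$. Yet these variables keep the proximal gap large until the whole chain has been traversed.

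### 5.2. Proof of Theorem 5.1

**Scaling.** Put $\Lambda=8C_1L/\mu$. Then $\nabla f_0$ is $\Lambda/8$-Lipschitz and $B_1\preceq(\Lambda/8)I$. We use $f_0$ and two modifications of it. Each has modulus $2B_1$ and a $2\Lambda$-Lipschitz gradient.

Multiply the function by $\alpha=\mu/(16C_1)$. Obtain $B$ from $2\alpha B_1$ by raising every eigenvalue below $\sigma$ to $\sigma$. Then Assumption 2.1 holds, and Lemma 5.3(a) gives

$$\bar B:=B/\alpha\preceq C_2B_0$$

for an absolute constant $C_2\ge1$. When $\mu=L$, the function $\alpha f_0$ also satisfies (10).

For (i)–(iii), it suffices to prove two bounds for the unscaled function: the initial gap is at most $C\eta J$, and the output after at most $JK/10$ queries has $G_{\bar B}\ge c$. Indeed, the dilation $f\mapsto t^2f(\cdot/t)$, $\mathcal X\mapsto t\mathcal X$ preserves curvature and multiplies both quantities by $t^2$. Choose $t$ so that the scaled lower bound on $G_B$ equals $2\delta$. Then take $J=\lfloor c\Delta/(\delta\eta)\rfloor$ with $c$ small. The initial gap is at most $\Delta$, and

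$$JK/10\ge c\,\eta^{-3/2}\sqrt{L/\mu}\,\Delta/\delta\ge c\,\mathcal K\Delta/\delta.$$

The hypotheses on $\Delta/\delta$ allow us to assume $\eta J\ge1$ in (i), and $J\ge\eta^{-2}$ in (ii) and (iii).

Fix a sufficiently small absolute constant $\lambda$. The point in Lemma 5.3(c) then satisfies

$$f_0(u)+\|u-x\|_{\bar B}^2\le f_0(x)-\lambda/2.\tag{14}$$

**Hiding the coordinates.** Against a deterministic method, we choose orthonormal coordinate axes adaptively. After query $k$, choose the axis of $s_k$ orthogonal to all queries so far and to the earlier axes. Answer the query using $\phi(s)+\frac\eta2\|r\|^2$, with all later chain coordinates equal to zero. By the zero-chain property, this answer involves only the query and the axes already chosen.

At the end, choose the remaining axes of $s$, and all axes of $w$, orthogonal to the earlier axes, the queries and the output. By Lemma 5.3(b), every answer agrees with $f_0$ in these coordinates.

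Thus the queries and the output of a method making at most $JK/10$ queries lie in

$$\mathcal E=\{x:\ w=0,\ s_i=0\text{ for }i>JK/10\}.$$

On $\mathcal E$, at most $J/10+1\le J/5$ terms of $\Psi$ are nonzero. Hence

$$b_J=0\quad\text{and}\quad f_0(x)\ge-27\eta J\qquad(x\in\mathcal E).\tag{15}$$

**Proof of (iii).** Take $f_0$ on the ball $\|x\|\le R$, where $R=C_3\sqrt J$ and $C_3$ is a large absolute constant. Since $f_0(0)\le0$, Lemma 5.3(d) bounds the initial gap by $C\eta J$. Let $x\in\mathcal E\cap\mathcal X$.

If $\|x\|\le R/2$, the point $u$ in (14) is feasible, because $C/\eta\le C\sqrt J\le R/2$. Thus $G_{\bar B}(x)\ge\lambda/2$.

Suppose instead that $\|x\|>R/2$. On the subspace $w=0$, the function is $\eta\Psi$ plus a quadratic form that is at least $c\eta\|x\|^2$. For $t\in[0,1]$ and $C_3$ large,

$$f_0(x)-f_0((1-t)x)\ge t\eta\|x\|\big(c\|x\|-C\sqrt J\big)\ge c't\eta\|x\|^2,\tag{16}$$

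where $c'>0$ is absolute. Also $\|tx\|_{\bar B}^2\le Ct^2\|x\|^2$. Taking $t$ to be a small multiple of $\eta$ gives $G_{\bar B}(x)\ge c\eta^2R^2\ge c$.

**Truncation.** We use the following fact. Let $g$ be finite with modulus $B_1$, and let $W$ be a subspace. Then

$$x\mapsto\min_{u\in x+W}\{g(u)+\tfrac\Lambda2\|x-u\|^2\}\quad\text{has modulus }2B_1.\tag{17}$$

To see this, note that the quadratic form $\|x\|_{B_1}^2+\frac\Lambda2\|x-u\|^2-\frac12\|u\|_{B_1}^2$ is nonnegative, hence jointly convex. Partial minimization preserves convexity.

Let $\underline f=-75\eta J$. In the manner of the double envelope of [12], define

$$g(u)=\max_y\{f_0(u+y)-\tfrac\Lambda2\|y\|^2\},\qquad f_1(x)=\min_u\{\max(g(u),\underline f)+\tfrac\Lambda2\|x-u\|^2\}.$$

Both $g$ and $\max(g,\underline f)$ have modulus $B_1$. By (17), $f_1$ has modulus $2B_1$. Since $f_1-\frac\Lambda2\|\cdot\|^2$ is concave, $f_1$ has a $\Lambda$-Lipschitz gradient.

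For all $u$, we have $g(u)+\frac\Lambda2\|x-u\|^2\ge f_0(x)$, with equality at $u=x-\nabla f_0(x)/\Lambda$. Therefore $f_1\ge\max(f_0,\underline f)$, and

$$f_0(x)-\frac{\|\nabla f_0(x)\|^2}{2\Lambda}\ge\underline f\quad\Longrightarrow\quad f_1(x)=f_0(x).\tag{18}$$

Where the two values agree, so do the gradients, because $f_1\ge f_0$.

The restriction of $f_0$ to $w=0$ is $\Lambda/8$-smooth and at least $-135\eta J$. By Lemma 5.3(b), it follows that $\|\nabla f_0\|^2\le\frac\Lambda4(f_0+135\eta J)$ on that subspace. With (15), this gives

$$f_0(x)-\|\nabla f_0(x)\|^2/\Lambda\ge-54\eta J\qquad(x\in\mathcal E).\tag{19}$$

Thus $f_0$ and $f_1$ give identical answers on $\mathcal E$, and the hiding argument applies to $f_1$. Its initial gap is at most $75\eta J$.

**Proof of (i).** Let $x\in\mathcal E$ and take $u$ from (14). Lemma 5.3(c) and (19) imply

$$f_0(u)-\frac{\|\nabla f_0(u)\|^2}{2\Lambda}\ge-54\eta J-\lambda-C\lambda^2\ge\underline f,$$

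since $\eta J\ge1$ and $\lambda$ is small. By (18), $f_1(u)=f_0(u)$. Hence (14) holds for $f_1$, and $G_{\bar B}(x)\ge\lambda/2$.

**Proof of (iv).** Take $J=\lfloor c_1/\eta\rfloor$ for a small absolute constant $c_1$, and require $\eta_0\le c_1/10$. Then $J\ge10$ and $JK/10\ge c\mathcal K$. We claim that, for every $z$,

$$\eta\Phi(z)-\tfrac13\|\nabla\Phi(z)\|^2\le\underline f.$$

If $\|\nabla\Phi(z)\|\le1$, this follows from Lemma 5.2. Otherwise, (11) gives

$$\eta\Phi(z)+75\eta J\le C\eta J\|\nabla\Phi(z)\|^2\le\tfrac13\|\nabla\Phi(z)\|^2.$$

Lemma 5.3(d) now yields $\|\nabla f_0\|_{B_0^{-1}}^2\ge f_0-\underline f$ everywhere.

To transfer this inequality to $f_1$, let $u$ attain the minimum defining $f_1(x)$. There are two cases.

- If $g(u)>\underline f$, then $u$ is a local, hence global, minimizer of the convex function $g+\frac\Lambda2\|x-\cdot\|^2$. So $f_1$ and $f_0$ have the same value and gradient at $x$.
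- If $g(u)\le\underline f$, then $\nabla f_1(x)=\Lambda(x-u)$ gives $f_1(x)-\underline f=\|\nabla f_1(x)\|^2/(2\Lambda)\le\|\nabla f_1(x)\|_{B_0^{-1}}^2$.

In both cases,

$$\|\nabla f_1(x)\|_{\bar B^{-1}}^2\ge(f_1(x)-\underline f)/C_2.$$

A smooth function that is bounded below has arbitrarily small gradients, so $\inf f_1=\underline f$. Assumption 4.1 therefore holds with $\theta_0=1/C_2$. By (15), the output has objective gap at least $48\eta J$. This exceeds half of the initial gap.

**Proof of (ii).** We modify $f_0$ so that small undiscovered coordinates have no effect. Write $\phi(s)=\frac12s^{\mathsf T}Hs+\eta\Psi(\tau)$. The matrix $H$ is tridiagonal, and $0\preceq H\preceq(\Lambda/8)I$ because $\Psi$ is constant on an open set. Cholesky factorization in reverse order gives $\Lambda I-H=D^{\mathsf T}D$, where $(Ds)_i$ involves only $s_{i-1}$ and $s_i$.

For a small $\gamma>0$, let $\ell_\gamma(t)=\frac12t^2-\frac12(|t|-\gamma)_+^2$ be the Huber function. Define

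$$\begin{aligned}f_2(s,w,r)={}&\min_{w'}\{f_0(s,w',r)+\gamma\|w'\|+\tfrac\Lambda2\|w-w'\|^2\}\\&+\sum_i\ell_\gamma((Ds)_i)+\tfrac{\Lambda-\eta}2\|r\|^2.\end{aligned}$$

By (17), $f_2$ has modulus $2B_1$. Since $f_2-\Lambda\|\cdot\|^2$ is concave, its gradient is $2\Lambda$-Lipschitz.

Use the ball from (iii). Lemma 5.3(d) bounds $f_0(s,w',r)$ below by $-C\eta(J+2R^2+2\|w-w'\|^2)$. For $\eta_0$ small, the last contribution is absorbed by $\frac\Lambda2\|w-w'\|^2$. Since $f_2(0)\le0$, the initial gap is at most $C\eta J$.

If $\|w\|<\gamma/\Lambda$, Lemma 5.3(b) shows that $w'=0$ solves the strongly convex inner problem. In that case,

$$f_2(x)=\tfrac\Lambda2\|x\|^2+\psi(s),\qquad\psi(s)=\eta\Psi(\tau)-\tfrac12\sum_i(|(Ds)_i|-\gamma)_+^2.$$

Consequently, there is $0<\gamma'<\min\{\gamma/\Lambda,\frac12\}$, independent of the padding dimension, with the following property. On the open set

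$$\mathcal O_k=\{\|w\|<\gamma',\ |s_i|<\gamma'\text{ for all }i\ge k\},$$

the function $f_2$ equals $\frac\Lambda2\|x\|^2+\psi(s_1,\dots,s_k,0,\dots,0)$.

Choose the coordinate axes by a uniformly random rotation. Consider an auxiliary execution in which query $k$ is answered by this last formula, and count the output as one more query. Query $k$ then depends only on the random seed and the first $k-1$ axes. Given these, every remaining axis is uniform on the unit sphere of their orthogonal complement.

All queries have norm at most $R$. By Chebyshev's inequality and a union bound, query $k$ lies in $\mathcal O_k$ for every $k$, with probability at least $9/10$ when $n$ is large. On this event, the auxiliary execution coincides with the true one. After at most $JK/10$ queries, the output therefore has $\|w\|<\gamma/\Lambda$ and $b_J<2$.

If $\|x\|\le R/2$, apply (14) at $(s,0,r)$ and translate $x$ by the same displacement. Choose $w'$ in the inner problem so that $w-w'$ is unchanged. The added terms change by an amount that tends to zero with $\gamma$, uniformly in $x$ and $n$. Hence $G_{\bar B}(x)\ge\lambda/4$ for small $\gamma$.

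If $\|x\|>R/2$, the radial argument (16) applies to $f_2$. The added quadratic terms are nonnegative and control $w$, and the Huber terms do not increase when $x$ shrinks. Thus $G_{\bar B}(x)\ge c$.

Averaging over rotations gives a fixed instance on which the method fails with probability at least $9/10$. □

## 6. Conclusion

Up to logarithms of the condition numbers, problem (1) with an unknown matrix nonconvexity modulus has oracle complexity $L^{1/2}\mu^{1/4}\sigma^{-3/4}\Delta/\delta$. Restarted extrapolation attains this bound using only Euclidean proximal steps. It thereby accelerates poorly scaled nonconvex problems without any higher-order smoothness. The lower bounds show that a unified method cannot do as well as one that is told the metric.

Some cases are not settled here. Under the two-sided condition (10), our lower bound covers only deterministic methods and uses a ball constraint. For linear convergence, it concerns one halving of the gap with $\theta$ of constant order, under (2) rather than (10). We also do not know whether the logarithmic cost of Alg. 2 is necessary.
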